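# Elastic Consistency and Serializability: Sharp Thresholds for Distributed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency condition for a concurrent system usually promises that every execution could have been a sequential one. Elastic consistency, introduced by Nadiradze et al. for distributed stochastic gradient descent (SGD), promises only that each processor's view is within $\alpha B$ of a global parameter, where $\alpha$ is the learning rate. We ask whether it nevertheless implies *serializability*: can the execution be reproduced by plain SGD on the same samples, slightly reordered? We find the exact threshold on $B$ for reorderings within windows of $w$ iterations. Below it, and under a non-degeneracy condition, every execution is reproduced to accuracy $O(\alpha^2\log T)$ for exponentially many iterations $T$, without any convexity. Above it, an error of order $\alpha$ is unavoidable. If the reordered samples must also be exactly i.i.d., windows of order $\sqrt T$ are necessary and sufficient. As a consequence, almost sure asymptotic properties of sequential SGD transfer to elastically consistent systems.

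## 1 Introduction

Large models are trained by many processors running SGD together. Sequential SGD draws samples $s_0,s_1,\dots$ and iterates

$$y_{t+1}=y_t-\alpha\nabla\ell(s_t,y_t).$$

A distributed system rarely follows this rule exactly, since its processors read stale, torn or compressed copies of the parameter. There are two established ways to justify such a system.

- **Serial equivalence.** One arranges that the outcome equals that of a sequential run. This is the standard in databases and concurrent objects [10, 18]. Cyclades [17] achieves it for sparse SGD by scheduling conflicting updates apart. Whatever is known about sequential runs can then be reused.
- **Bounded inconsistency.** One allows conflicts, bounds their size, and proves convergence afresh [13, 20]. Elastic consistency [15] is a general condition of this kind, covering asynchrony, faults and compression.

The second approach applies to many more systems, but appears to promise much less. The global parameter of [15] is itself a sum of gradients taken at the wrong points. Its distance from the sequential run on the same samples is bounded only by $\alpha B(e^{L\alpha T}-1)$, where $L$ is the smoothness constant. At the usual rate $\alpha=1/\sqrt T$, this bound is useless.

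Serializability, however, lets us choose the order. A view that is wrong by $\alpha B$ changes one update by $O(\alpha^2)$. Exchanging two adjacent samples also changes the parameter by $O(\alpha^2)$. This suggests a question: *is an elastically consistent execution just sequential SGD in a different order?*

**Contribution.** We determine when it is.

1. For each window length $w$ we identify a critical constant $B_w^*$. Executions with $B<B_w^*$ can be serialized to within much less than one SGD step, and some execution with $B>B_w^*$ cannot (Theorems 4 and 5). When the commutators of the sample gradients span the space, windows of length $\Theta(B)$ are necessary and sufficient, independently of $\alpha$ and $T$.
2. Under a stronger spanning condition, the reordered samples can be made exactly i.i.d., so that the reordered run has the law of ordinary SGD. This needs only the mean-square condition of [15]. The required window grows to $\Theta(\sqrt T)$ (Theorems 7 and 8). We deduce a transfer principle for almost sure properties (Corollary 9).
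3. The window is governed by the *bias* of the views. Plain asynchrony with delay $\tau$ needs windows of order $\tau$. The variance-bounded elastic scheduler of [15] needs only exchanges of adjacent batches, for every $\tau$ (Corollary 10).

## 2 Elastic Consistency and Reorderings

**Distributed Model.** At iteration $t$, each of $p$ processors obtains a view $v_t^i$ and draws an independent sample $s_t^i\sim\mathcal D$. The global parameter starts at a fixed $x_0\in\mathbb R^d$ and evolves as

$$x_{t+1}=x_t-\frac\alpha p\sum_{i=1}^p\nabla\ell(s_t^i,v_t^i).\tag{1}$$

We call $s_t=(s_t^1,\dots,s_t^p)$ a *batch*. There is a filtration $(\mathcal F_t)$ such that the views $v_t^i$ are $\mathcal F_t$-measurable, while $s_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Otherwise the views are chosen by an adversary. The case $p=1$ is the single-step model of [15].

**Properties of the Loss.** For all samples and parameters, we assume that $\|\nabla\ell\|\le M$, that $\|\nabla^2\ell\|\le L$, and that $\nabla^2\ell$ is $\rho$-Lipschitz in the parameter. The objective $f=\mathbb E\,\ell(s,\cdot)$ need not be convex. We write $g_s$ and $H_s$ for the average gradient and Hessian of a batch $s$.

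We fix an open set $\mathcal X\subseteq\mathbb R^d$ that contains the global parameter throughout the execution. Non-degeneracy is required only on $\mathcal X$. If $\mathcal X$ is bounded, smooth losses such as least squares can be cut off far from $\mathcal X$.

### 2.1 Definitions

**Definition 1 (Consistency).** Let $e_t^i=v_t^i-x_t$.

- An execution is *$B$-consistent* if $\mathbb E\|e_t^i\|^2\le\alpha^2B^2$ for all $t,i$. This is elastic consistency [15].
- It is *surely $B$-consistent* if $\|e_t^i\|\le\alpha B$ always.
- It has *bias $b$ at lag $h$* if $\|\mathbb E[e_t^i\mid\mathcal F_{t-h}]\|\le\alpha b$ for all $i$ and $t\ge h$.

A surely $B$-consistent execution has bias $B$ at lag $0$.

**Definition 2 (Reordering).** Let $w$ divide $T$. A *$w$-reordering* is a random permutation $\pi$ of $\{0,\dots,T-1\}$ that preserves each window $\{kw,\dots,kw+w-1\}$. It may depend on the execution and on additional randomness. Its *sequential run* and its *error* are

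$$y_0=x_0,\qquad y_{t+1}=y_t-\alpha g_{s_{\pi(t)}}(y_t),\qquad \mathrm{err}=\max_{k\le T/w}\|x_{kw}-y_{kw}\|.$$

The reordering is *honest* if the batches $s_{\pi(0)},\dots,s_{\pi(T-1)}$ are i.i.d. with the original law.

We compare the runs at window boundaries, where they have used the same samples. Inside a window they are within $\mathrm{err}+2\alpha wM$ of each other.

Every sequential run of this kind is itself elastically consistent, path by path. Indeed, taking $v_t^i=y_{\pi^{-1}(t)}$ in (1) gives $x_{kw}=y_{kw}$ and $\|e_t^i\|\le\alpha(w-1)M$. Our question is the converse.

**Commutators.** Processing $s$ before $s'$, rather than after it, moves the parameter by $\alpha^2[s,s'](x)+O(\alpha^3)$, where

$$[s,s'](x)=H_{s'}(x)g_s(x)-H_s(x)g_{s'}(x).$$

For a list of batches taken in the order $\pi$, put $A_\pi(x)=\frac12\sum_{r<t}[s_{\pi(r)},s_{\pi(t)}](x)$. Reversing the order changes the sign of $A_\pi$.

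**Definition 3 (Critical Constant).** For $w$ independent batches and a unit vector $u$, let

$$\Phi_w(x,u)=\frac1w\,\mathbb E\max_\pi\,\langle u,A_\pi(x)\rangle.$$

The *critical constant* $B_w^*$ is the supremum of all $b\ge0$ such that

$$b\,\|\nabla^2f(x)u\|\le\Phi_w(x,u)\quad\text{for all }x\in\mathcal X,\ \|u\|=1.$$

We also write $\varphi_w=\inf_{x\in\mathcal X,\|u\|=1}\Phi_w(x,u)$.

In units of $\alpha^2$ per iteration, the left side is how fast the views can push the parameter in direction $u$. The right side is how fast reordering can follow.

## 3 Elastic Consistency and Serializability

All proofs are in Appendix A. Throughout, $c,C>0$ denote constants that do not depend on $\alpha$, $T$ or the adversary.

### 3.1 Subcritical Consistency is Sufficient for Serializability

**Theorem 4.** Fix $w$, $B$, $h$ and $b<B_w^*$. There are $c,C>0$ such that the following holds for $\alpha\le c$. Every surely $B$-consistent execution with bias $b$ at lag $h$ has a $w$-reordering such that, for all $C\le R\le c/\alpha$,

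$$\Pr(\mathrm{err}>R\alpha^2)\le CT/R^2.$$

If $\varphi_w>0$, then also

$$\Pr(\mathrm{err}>R\alpha^2)\le CTe^{-cR}.$$

In particular, the theorem applies whenever $B<B_w^*$. The first bound gives error $o(\alpha)$ for $T=o(\alpha^{-2})$, with no non-degeneracy beyond $b<B_w^*$. The second gives error $O(\alpha^2\log(T/\delta))$ with probability $1-\delta$, as long as $\log(T/\delta)\le c/\alpha$.

The reordering is greedy: each window is arranged to push the sequential run towards the distributed one. Negative curvature amplifies a discrepancy of size $\alpha^2$ by only $O(\alpha^3)$ per step, whereas reordering removes order $\alpha^2$.

### 3.2 The Threshold is Necessary

**Theorem 5.** Let $B>B_w^*$. There are $x_0\in\mathcal X$ and $c,C>0$ such that, for every $\alpha\le c$, some surely $B$-consistent execution from $x_0$ of length $T\le1/\alpha$ has the following property. With probability at least $1-Ce^{-c/\alpha}$, *every* $w$-reordering has $\mathrm{err}\ge c\alpha$.

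Theorems 4 and 5 concern the same arbitrary loss, so the threshold is exact for each learning problem. The next lemma shows how it grows with $w$.

**Lemma 6.** For independent batches $s,s'$,

$$\frac{w-1}{64LM}\,\mathbb E\langle u,[s,s'](x)\rangle^2\ \le\ \Phi_w(x,u)\ \le\ \frac{w-1}{4}\,\mathbb E|\langle u,[s,s'](x)\rangle|.$$

**Discussion.** Let $\Xi(x)=\mathbb E\,[s,s'](x)[s,s'](x)^\top$. If $\Xi\succeq\gamma^2I$ on $\mathcal X$, then $\varphi_w>0$ for $w\ge2$, and Theorem 4 applies whenever

$$w>1+64L^2Mb/\gamma^2.\tag{2}$$

Conversely, $B_w^*=O(w)$ unless $\nabla^2f$ vanishes on $\mathcal X$. If, at some $x$, a direction $u$ is orthogonal to all commutators and $\nabla^2f(x)u\ne0$, then $B_w^*=0$ for every $w$. We give two examples with $p=1$.

- *Additive noise.* Let $\nabla\ell(s,x)=\nabla f(x)+s$. Then $[s,s']=\nabla^2f\,(s-s')$, and sorting the samples attains the upper bound of Lemma 6. In one dimension with $s=\pm\sigma$ equally likely, $B_w^*=(w-1)\sigma/4$ for every non-affine $f$.
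- *Label noise.* Take the square loss of any smooth model $F(x,a)$ on finitely many inputs $a$, with independent non-constant label noise. For two samples with the same input and residuals $r,r'$, the commutator is $(r-r')\|\nabla_xF\|^2\nabla_xF$. Hence $\Xi(x)\succ0$ whenever the vectors $\nabla_xF(x,a)$ span $\mathbb R^d$.

### 3.3 Honest Serializability

The greedy order depends on the samples, so its sequential run need not be distributed like SGD. We now remove this defect. Define

$$m_s(x)=\mathbb E_{s'}[s,s'](x)=\nabla^2f(x)g_s(x)-H_s(x)\nabla f(x),\qquad\Gamma(x)=\mathbb E\,m_s(x)m_s(x)^\top.$$

At a critical point of $f$ we have $\Gamma=\nabla^2f\,\Sigma\,\nabla^2f$, where $\Sigma$ is the covariance of $g_s$. So $\Gamma\succ0$ near every minimum or saddle with invertible Hessian and non-degenerate noise. The condition can also hold globally. For $p=1$ and the non-convex loss $\sum_k(\cos x_k+s_k\sin x_k)$, with $s$ uniform on $\{\pm1\}^d$, we have $[s,s']=s'-s$ and $\Gamma\equiv I$.

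**Theorem 7.** Suppose that $\Gamma\succeq\gamma^2I$ on $\mathcal X$. There are $\theta,C>0$, depending only on $L,M,\rho,\gamma$, such that the following holds for every even $w\le\theta/\alpha$. Every $B$-consistent execution has an honest $w$-reordering and an event $E$ with

$$\Pr(E)\ge1-C(1+B)\frac{\sqrt T}{w},$$

such that

$$\max_{k\le T/w}\mathbb E\big[\|x_{kw}-y_{kw}\|^2\mathbf 1_E\big]\le C(1+B)^2\alpha^4w^2,\qquad\mathbb E\Big[\max_{t\le T}\|x_t-y_t\|^2\mathbf 1_E\Big]\le C(1+B)^2\frac{\alpha^2T}{w}.$$

Take $\alpha=\epsilon/\sqrt T$ and $w$ of order $1/\alpha$. Then, with probability $1-O(\epsilon)$, the *entire* distributed trajectory lies within $O(T^{-1/4})$ of an ordinary SGD run on the same samples.

The window length cannot be improved, even for a quadratic loss with $\Gamma\equiv1$.

**Theorem 8.** Let $p=1$, let $\ell(s,x)=\frac12(x-s)^2$ with $s=\pm1$ equally likely, and let $x_0=0$ and $v_t=x_t-\alpha B$. Assume $\alpha w\le\frac12$ and $0<\alpha B\le1$. For every honest $w$-reordering, with probability at least $1-256w^2/(B^2T)$,

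$$\frac wT\sum_{k=1}^{T/w}|x_{kw}-y_{kw}|\ \ge\ \frac1{16}B\alpha^2\min\{T,1/\alpha\}.$$

In this example the original order has error at most $B\alpha^2\min\{T,1/\alpha\}$. For $B\ge1$, honest reordering therefore gains only a constant factor when $w\ll B\sqrt T$. When $w\gg B\sqrt T$, Theorem 7 gains a factor of order $\min\{T,1/\alpha\}/w$.

**Decreasing Learning Rates.** Suppose that stage $j$ uses the rate $\alpha_j=2^{-j}$ for $T_j$ iterations, where

$$2^j\text{ divides }T_j,\qquad\alpha_jT_j\to\infty,\qquad\sum_j\alpha_j^2T_j<\infty.$$

For instance, $T_j=2^{\lceil3j/2\rceil}$ gives a rate of order $t^{-2/3}$. Call a measurable set $\mathcal P$ of trajectories *asymptotic* if $(y_t)\in\mathcal P$ and $\sum_t\|x_t-y_t\|^2<\infty$ imply $(x_t)\in\mathcal P$.

**Corollary 9.** Suppose that $\Gamma\succeq\gamma^2I$ on $\mathcal X$. Let $\mathcal P$ be asymptotic, and suppose that sequential SGD, started from any point at the beginning of any stage, lies in $\mathcal P$ almost surely. Consider any execution that is $B$-consistent with respect to the current learning rate, not necessarily confined to $\mathcal X$. Almost surely, either it lies in $\mathcal P$, or $x_t\notin\mathcal X$ for infinitely many $t$.

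Examples of asymptotic properties are avoidance of saddle points and laws of the iterated logarithm for the averaged iterate, with their exact constants. For executions that converge to a critical point, $\mathcal X$ need only be a neighbourhood of the critical points.

## 4 Distributed System Models and their Serialization Windows

With bounded gradients, the main systems of [15] are surely consistent. Table 1 lists their constants under an oblivious scheduler; Appendix B derives them. We put $G=\sup_{\mathcal X}\|\nabla f\|$. The last column applies (2), assuming $\Xi\succeq\gamma^2I$ and writing $\chi=L^2M/\gamma^2$.

| System | Relaxation | $B$ | Bias $b$ | Sufficient window |
|---|---|---|---|---|
| Shared memory or message passing | Delays at most $\tau$ | $\tau M$ | $\tau G+O(\alpha)$ | $O(1+\chi\tau G)$ |
| Message passing | At most $k$ messages missing | $kM/p$ | $B$ | $O(1+\chi B)$ |
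| Message passing | Error feedback, relative compression error $\omega<1$ | $\omega M/(1-\omega)$ | $B$ | $O(1+\chi B)$ |
| Message passing | Elastic scheduler, delays at most $\tau$ | $2\tau M$ | $O(\alpha)$ | $2$ |

*Table 1: Windows that give error $O(\alpha^2\log T)$ for small $\alpha$.*

**Implications.** A lock-free run with torn reads, or a Top-$K$ run with error feedback, is plain SGD on locally shuffled data, up to an error far below one step.

For $p>1$, the sequential run uses batches. One can also list each parallel step as single steps of rate $\alpha/p$, even if some processors have crashed. This gives an execution with one sample per step and constant $p(B+M)$, to which the same theorems apply.

## 5 Application: Elastic Scheduling

In the variance-bounded elastic scheduler of [15], a processor substitutes its own gradient for any gradient that is late, and undoes the substitution when the message arrives. We allow messages to be up to $\tau$ iterations late. The bound on $B$ is linear in $\tau$ both with and without the substitution, but serializability separates the two schemes.

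**Corollary 10.** Suppose that $\Xi\succeq\gamma^2I$ on $\mathcal X$. Fix $\tau$, and let $\alpha$ be sufficiently small.

1. The elastic scheduler has a $2$-reordering with $\Pr(\mathrm{err}>R\alpha^2)\le CTe^{-cR}$ for $C\le R\le c/\alpha$.
2. Consider plain delayed SGD, with $v_t^i=x_{\max\{t-\tau,0\}}$, and suppose that
$$w-1<2\tau\|\nabla^2f(x_0)\nabla f(x_0)\|/(LM).$$
Then, for some $T\le1/\alpha$ and with probability at least $1-Ce^{-c/\alpha}$, every $w$-reordering has $\mathrm{err}\ge c\alpha$.

## 6 Related Work and Discussion

The closest work in its goal is Cyclades [17], which obtains exact serial equivalence by redesigning the schedule for sparse problems. Our equivalence is approximate, but it holds for dense problems and leaves the system unchanged. Perturbed-iterate analyses [13, 14, 15, 20] bound convergence rates rather than the distance to a sequential trajectory. Modified equations approximate asynchronous SGD on bounded intervals of rescaled time [2]. Orvieto and Lucchi [16] obtain long-time shadowing between gradient methods and their ODEs from strong convexity or hyperbolicity, adjusting the initial point. We need neither property and keep the initial point. To our knowledge, serializability of inconsistent SGD on general smooth losses has not been established before.

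It is well known that commutators govern the effect of order; see [6, 21, 22] for recent uses in learning. Sweeney [21] ranks training domains by commutator scores against a target direction, which is close to our greedy rule for one window. Ordering attacks [19] steer SGD empirically, and data forging [11] imitates a run by replacing samples. Our contribution is to determine exactly which inconsistency can be absorbed by order alone, and at what cost in window length.

Several proof ideas are borrowed. The greedy rule is Blackwell's approachability strategy [3], analysed with drift bounds in the style of Hajek [9]. Lemma 6 uses the connections between Grothendieck's inequality, cut norms and orderings [1, 5]. Theorem 7 follows the method of asymptotic coupling [8], in which a feedback control is paid for by a change of measure; here the control is realized by transpositions. The distinction between plain and honest reorderings parallels the observation that linearizability need not preserve distributions [7]. Particular consequences of Corollary 9, such as saddle avoidance, can also be obtained from results that allow square-summable perturbations [4]. The corollary treats all asymptotic properties at once.

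Our smoothness assumptions are stronger than those of [15]. The constants may also be large in high dimension, since $\gamma^2\le4L^2M^2/d$. We leave open the critical case $B=B_w^*$, and whether growing windows can exploit iterated commutators when $B_w^*=0$.

## A Detailed Proofs

### A.1 One Block of Iterations

Consider $N$ consecutive iterations, renumbered from $0$, with $\alpha NL\le\frac12$. Abbreviate $g_{s_t},H_{s_t}$ to $g_t,H_t$. From a point $y_0$, possibly different from $x_0$, start two sequential runs: $\hat y$ in the original order, and $y$ in the order $\pi$. Let $\mathrm{inv}(\pi)$ be the number of pairs whose order $\pi$ reverses. Since $\|[s,s']\|\le2LM$,

$$A_\pi-A_{\rm id}=-\sum_{r<t\text{ reversed}}[s_r,s_t],\qquad\|A_\pi-A_{\rm id}\|\le2LM\,\mathrm{inv}(\pi).\tag{3}$$

**Lemma 11.** There is $C_0=C_0(L,M,\rho)$ such that, for every point $x$,

$$\big\|y_N-\hat y_N-\alpha^2(A_\pi(x)-A_{\rm id}(x))\big\|\le C_0\,\alpha^2\,\mathrm{inv}(\pi)\,(\alpha N+\|x-y_0\|).$$

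*Proof.* Write $r\prec t$ if $\pi$ processes batch $r$ before batch $t$, and let $\sigma_{rt}=\mathbf 1[r\prec t]-\mathbf 1[r<t]$. Then $\sum_{r,t}|\sigma_{rt}|=2\,\mathrm{inv}(\pi)$. Put

$$\delta_t=y_{\pi^{-1}(t)}-\hat y_t,\qquad q_t=g_t(y_{\pi^{-1}(t)})-g_t(\hat y_t).$$

Summing the updates gives

$$y_N-\hat y_N=-\alpha\sum_tq_t,\qquad\delta_t=-\alpha\sum_{r\prec t}q_r-\alpha\sum_r\sigma_{rt}g_r(\hat y_r).$$

Since $\|q_t\|\le L\|\delta_t\|$, the sum $S=\sum_t\|\delta_t\|$ satisfies $S\le\alpha NLS+2\alpha M\,\mathrm{inv}(\pi)$. Hence $S\le4\alpha M\,\mathrm{inv}(\pi)$.

All iterates of both runs are within $\eta=\alpha NM+\|x-y_0\|$ of $x$. Therefore

$$\sum_t\|q_t-H_t(x)\delta_t\|\le\rho\eta S,\qquad\sum_t\Big\|\delta_t+\alpha\sum_r\sigma_{rt}g_r(x)\Big\|\le\alpha NLS+2\alpha L\eta\,\mathrm{inv}(\pi).$$

So $y_N-\hat y_N$ equals $\alpha^2\sum_{r,t}\sigma_{rt}H_t(x)g_r(x)$, up to the stated error. A reversed pair $r<t$ contributes $H_rg_t-H_tg_r=-[s_r,s_t]$ to this sum, and other pairs contribute nothing. Now use (3). ∎

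**Lemma 12.** Let $d_t=\hat y_t-x_t$ and $\bar e_t=\frac1p\sum_i\|e_t^i\|$. Then

$$\max_{t\le N}\|d_t-d_0\|\le2\alpha L\Big(N\|d_0\|+\sum_{t<N}\bar e_t\Big).$$

*Proof.* We have

$$d_{t+1}-d_t=-\frac\alpha p\sum_i\big(\nabla\ell(s_t^i,\hat y_t)-\nabla\ell(s_t^i,v_t^i)\big),\qquad\hat y_t-v_t^i=d_t-e_t^i.\tag{4}$$

If $\Delta$ denotes the maximum in the statement, then $\Delta\le\alpha L(N\|d_0\|+N\Delta+\sum_t\bar e_t)$. Use $\alpha NL\le\frac12$. ∎

**Lemma 13.** Let the execution be surely $B$-consistent and let $\alpha\le1$. Put $\zeta=(y_0-x_0)/\alpha^2$ and $\zeta'=(y_N-x_N)/\alpha^2$. If $\alpha\|\zeta\|\le1$, then

$$\zeta'-\zeta=A_\pi(x_0)-A_{\rm id}(x_0)+\frac1p\sum_{t<N}\sum_i\nabla^2\ell(s_t^i,x_0)\Big(\frac{e_t^i}\alpha-\alpha\zeta\Big)+O(\alpha).$$

In particular, $\|\zeta'-\zeta\|\le D$. Both $D$ and the implied constant depend only on $N,B,L,M,\rho$, and can be taken increasing in $N$.

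*Proof.* We have $\|d_0\|\le\alpha$, and Lemma 12 gives $d_t=d_0+O(\alpha^2)$. The points $\hat y_t$ and $v_t^i$ are within $O(\alpha)$ of $x_0$. So the gradient difference in (4) equals $\nabla^2\ell(s_t^i,x_0)(d_0-e_t^i)+O(\alpha^2)$. Sum over $t$, add Lemma 11 with $x=x_0$, and divide by $\alpha^2$. ∎

### A.2 Proof of Theorem 4

Choose $\epsilon\in(0,1]$ with $b'=b+\epsilon\le B_w^*$. Choose a multiple $N\ge h$ of $w$ with $hB\le N\epsilon/4$, and group the iterations into blocks of length $N$. Let

$$\zeta_j=(y_{jN}-x_{jN})/\alpha^2,\qquad u_j=\zeta_j/\|\zeta_j\|,$$

where $u_j$ is any unit vector if $\zeta_j=0$. In each window of block $j$, use an order minimizing $\langle u_j,A_\pi(x_{jN})\rangle$.

Let $2D\le R\le\epsilon/(4\alpha)$. Let $j^*$ be the first $j$ with $\|\zeta_j\|>R-D$, and put $J=\lfloor T/N\rfloor$. If $j^*>J$, then Lemma 13, applied to initial parts of blocks, gives $\mathrm{err}\le R\alpha^2$. It remains to bound $\Pr(j^*\le J)$.

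**Drift.** Condition on $\mathcal F_{jN}$, on the event $j<j^*$. Write $u=u_j$, $H=\nabla^2f(x_{jN})$ and $\Phi=\Phi_w(x_{jN},u)$.

By (3), the term $A_\pi-A_{\rm id}$ of the block is the sum of the corresponding terms of its windows. In each window, $A_{\rm id}$ has mean zero by antisymmetry. The chosen order has $\mathbb E\langle u,A_\pi\rangle=-w\Phi$, since reversal changes the sign of $A_\pi$.

Next, $s_t^i$ is independent of $\mathcal F_t$, so the Hessians in Lemma 13 may be replaced by $H$ in expectation. The conditional mean of $e_t^i/\alpha$ has norm at most $B$ during the first $h$ iterations of the block, and at most $b$ afterwards. Also $\alpha\|\zeta_j\|\le\epsilon/4$. With $\Delta_j=\zeta_{j+1}-\zeta_j$, we obtain

$$
\begin{aligned}
\mathbb E[\langle u,\Delta_j\rangle\mid\mathcal F_{jN}]
&\le-N\Phi+\|Hu\|\,(hB+Nb+N\epsilon/4)+C\alpha\\
&\le-N\Phi+N(b'-\epsilon/2)\|Hu\|+C\alpha\\
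&\le-\frac{N\epsilon}{2b'}\varphi_w+C\alpha.
\end{aligned}\tag{5}
$$

The last step uses $b'\|Hu\|\le\Phi$.

**The first bound.** Since $\varphi_w\ge0$ and $\alpha\|\zeta_j\|\le1$, inequality (5) gives

$$\mathbb E[\|\zeta_{j+1}\|^2\mid\mathcal F_{jN}]\le\|\zeta_j\|^2+2C+D^2\qquad(j<j^*).$$

Hence $\mathbb E\|\zeta_{J\wedge j^*}\|^2\le(2C+D^2)J$. Markov's inequality at level $R-D\ge R/2$ proves the claim.

**The second bound.** If $\varphi_w>0$ and $\alpha$ is small, the right side of (5) is at most $-2\nu$ for a constant $0<\nu\le D$. For $\zeta_j\neq0$,

$$\|\zeta_{j+1}\|\le\|\zeta_j\|+\langle u_j,\Delta_j\rangle+\frac{D^2}{2\|\zeta_j\|}.$$

So, when $\|\zeta_j\|\ge R_0:=D^2/(2\nu)$, the increment of the norm has conditional mean at most $-\nu$ and absolute value at most $D$. Let $\lambda=\nu/D^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we see that $e^{\lambda\|\zeta_j\|}$ does not increase in conditional mean in this case.

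When $\|\zeta_j\|<R_0$, we have $\|\zeta_{j+1}\|\le R_0+D$. Together these give

$$\mathbb E\,e^{\lambda\|\zeta_{J\wedge j^*}\|}\le1+Je^{\lambda(R_0+D)},$$

and Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 5

We prove a more general statement, which is also used for Corollary 10.

**Lemma 14.** Fix $w,B,h,C_1$, a point $x_0\in\mathcal X$, a unit vector $u$ and a vector $\xi$ such that

$$\eta:=\langle u,\nabla^2f(x_0)\xi\rangle-\Phi_w(x_0,u)>0.$$

Suppose that an execution from $x_0$ is surely $B$-consistent, and that $\|\mathbb E[e_t^i\mid\mathcal F_{t-h}]/\alpha-\xi\|\le C_1\alpha t$ for $t\ge h$. Then, for small $\alpha$, there is $T\le1/\alpha$ such that, with probability at least $1-Ce^{-c/\alpha}$, every $w$-reordering has $\mathrm{err}\ge c\alpha$.

*Proof.* Let $\epsilon>0$ be a small constant, and put $K=\lfloor\epsilon/(\alpha w)\rfloor$ and $T=Kw$. Then $\|x_t-x_0\|\le\epsilon M$ for $t\le T$, so the execution stays in $\mathcal X$.

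Fix any reordering and let $\zeta_k=(y_{kw}-x_{kw})/\alpha^2$. Apply Lemma 13 with $N=w$ to successive windows. By induction, $\alpha\|\zeta_k\|\le\alpha kD\le\epsilon D\le1$. In each window, dropping $\alpha\zeta_k$ and moving the base point from $x_{kw}$ to $x_0$ costs $O(\epsilon)$. Thus, simultaneously for all reorderings,

$$\langle u,\zeta_K\rangle\ge\sum_{t<T}Y_t-\sum_{k<K}W_k-C(\epsilon+\alpha)T,\qquad Y_t=\frac1{p\alpha}\sum_i\langle u,\nabla^2\ell(s_t^i,x_0)e_t^i\rangle.$$

Here $W_k$ is the maximum of $\langle u,A_{\rm id}(x_0)-A_\pi(x_0)\rangle$ over the orders of window $k$, and $C$ does not depend on $\epsilon$.

The $W_k$ are bounded and i.i.d., with mean $w\Phi_w(x_0,u)$. The $Y_t$ are bounded by $LB$, and for $t\ge h$,

$$\mathbb E[Y_t\mid\mathcal F_{t-h}]\ge\langle u,\nabla^2f(x_0)\xi\rangle-LC_1\epsilon.$$

Along each residue class of $t$ modulo $h+1$, the variables $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-h}]$ are bounded martingale differences. By the Azuma–Hoeffding inequality, with probability at least $1-Ce^{-cT}$,

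$$\sum_tY_t-\sum_kW_k\ge(3\eta/4-LC_1\epsilon)T-C.$$

Choosing $\epsilon$ and then $\alpha$ small gives $\langle u,\zeta_K\rangle\ge\eta T/2$. Hence $\mathrm{err}\ge\eta\epsilon\alpha/4$. ∎

If $B>B_w^*$, there are $x_0$ and $u$ with $B\|Hu\|>\Phi_w(x_0,u)\ge0$, where $H=\nabla^2f(x_0)$. Theorem 5 follows from Lemma 14 with $\xi=BHu/\|Hu\|$, $v_t^i=x_t+\alpha\xi$ and $h=0$. ∎

### A.4 Proof of Lemma 6

Put $k_{rt}=\langle u,[s_r,s_t](x)\rangle$. The upper bound follows from $\langle u,A_\pi\rangle\le\frac12\sum_{r<t}|k_{rt}|$.

For the lower bound we use Grothendieck's inequality, whose constant is less than $2$ [12]. For every real matrix $(k_{rt})$ and vectors $a_r,a'_t$ in the Euclidean unit ball,

$$\sum_{r,t}k_{rt}\langle a_r,a_t'\rangle\le2Z,\qquad Z=\max_{\varepsilon,\varepsilon'\in\{\pm1\}^w}\sum_{r,t}k_{rt}\varepsilon_r\varepsilon'_t.$$

The matrix $k_{rt}=\langle g_r,H_tu\rangle-\langle g_t,H_ru\rangle$ is antisymmetric, so

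$$\sum_{r,t}k_{rt}^2=2\sum_{r,t}k_{rt}\langle g_r,H_tu\rangle\le4LMZ.$$

Take maximizing signs, and divide the indices into four classes according to $(\varepsilon_r,\varepsilon'_r)$. For classes $P,Q$, write $k(P,Q)=\sum_{r\in P,t\in Q}k_{rt}$. By antisymmetry, $Z$ is the sum over unordered pairs of distinct classes of $(\varepsilon_P\varepsilon'_Q-\varepsilon_Q\varepsilon'_P)\,k(P,Q)$. Four of these coefficients are $\pm2$, and the other two vanish. Hence $k(P,Q)\ge Z/8$ for some distinct classes $P,Q$.

Place $P$ immediately before $Q$. Place all remaining indices either before both or after both, with equal probability. Order each of the three groups uniformly at random. Every pair outside $P\times Q$ then appears in either order with equal probability. The mean of $\langle u,A_\pi\rangle$ is therefore $k(P,Q)/2$, and so

$$\max_\pi\langle u,A_\pi\rangle\ge\frac Z{16}\ge\frac1{64LM}\sum_{r,t}k_{rt}^2.$$

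Take expectations over the batches and divide by $w$. ∎

### A.5 Proof of Theorem 7

**The exchange rule.** Let $w=2n$, and let $\kappa\le1/(4LM)$ be a positive constant, chosen below. Suppose that a window starts with global parameter $x\in\mathcal X$ and sequential iterate $y$, and that

$$\zeta=\frac{y-x}{\alpha^2n}\quad\text{satisfies}\quad\|\zeta\|\le n.$$

Define

$$\phi(s)=\frac\kappa n\langle m_s(x),\zeta\rangle,\qquad\psi(s,s')=\phi(s)-\phi(s').$$

Then $\mathbb E\phi=0$ and $|\psi|\le4LM\kappa\|\zeta\|/n\le1$. For each $r<n$, exchange the batches in positions $r$ and $r+n$ with probability $\max\{\psi(s_r,s_{r+n}),0\}$, using independent coins.

Let $\zeta'$ be the value of $\zeta$ at the end of the window, and put $\beta=\frac1{\alpha w}\sum_t\bar e_t$, with the sum taken over the window.

**Lemma 15.** There are $\kappa,\theta,C$, depending only on $L,M,\rho,\gamma$, with $\kappa\gamma^2\le1$, such that the following hold for $\alpha w\le\theta$, conditionally on the past.

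1. The reordered window has relative entropy at most $\|\zeta\|^2/n$ with respect to the i.i.d. law.
2. We have $\zeta'=\zeta+U+V$, where
$$\mathbb E\|\zeta+U\|^2\le(1-\kappa\gamma^2)\|\zeta\|^2+C,\qquad\|V\|\le\tfrac14\kappa\gamma^2\|\zeta\|+4L\beta.$$
3. Within the window, $\mathbb E\max_t\|x_t-y_t\|^2\le C\alpha^2(1+\|\zeta\|^2+\mathbb E\beta^2)$.

*Proof.* We require from the start that $\theta\le\min\{1,1/(2L)\}$.

*Part 1.* After the exchanges, the $n$ pairs are independent. Since $\psi$ is antisymmetric, each pair has density

$$1-\max\{\psi(s,s'),0\}+\max\{\psi(s',s),0\}=1-\psi(s,s')$$

with respect to the product law. Its relative entropy is at most $\mathbb E\psi^2\le\|\zeta\|^2/n^2$. Sum over the pairs.

*Part 2.* A batch in the first half now has density $1-\phi$, and a batch in the second half has density $1+\phi$. Two batches in the same half are i.i.d., so their commutator has mean zero.

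A batch in the first half and a batch in the second have joint density either $1-\phi(s)+\phi(s')$ or $(1-\phi(s))(1+\phi(s'))$. The product $\phi(s)\phi(s')$ is symmetric, so it contributes nothing to the mean commutator. In both cases that mean is

$$-2\,\mathbb E[\phi(s)m_s(x)]=-\frac{2\kappa}n\Gamma(x)\zeta.$$

There are $n^2$ such pairs, and $\mathbb EA_{\rm id}=0$. Hence

$$\mathbb E[A_\pi(x)-A_{\rm id}(x)]=-n\kappa\,\Gamma(x)\zeta.\tag{6}$$

Let $Z$ be the number of exchanges. It is a sum of independent indicators, so

$$\mathbb EZ\le4LM\kappa\|\zeta\|,\qquad\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2\le1+2(\mathbb EZ)^2.$$

Each exchange is a product of $2n-1$ adjacent transpositions, so $\mathrm{inv}(\pi)\le2nZ$.

Use the notation of Section A.1 with $N=w$, and put

$$U=\frac{y_w-\hat y_w}{\alpha^2n},\qquad V=\frac{d_w-d_0}{\alpha^2n}.$$

Since $\|y-x\|\le\alpha^2n^2\le\theta$, Lemma 11 and (3) give

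$$\|U-(A_\pi(x)-A_{\rm id}(x))/n\|\le4C_0\theta Z,\qquad\|U\|\le(4LM+4C_0)Z.$$

Combining these bounds with (6), we find $C_1=C_1(L,M,\rho)$ such that

$$\mathbb E\|\zeta+U\|^2\le\big(1-2\kappa\gamma^2+C_1\theta\kappa+C_1\kappa^2\big)\|\zeta\|^2+C_1.$$

Lemma 12 gives $\|V\|\le2\theta L\|\zeta\|+4L\beta$. Choose $\kappa$ so that $C_1\kappa\le\gamma^2/2$ and $\kappa\gamma^2\le1$. Then choose $\theta$ so that $C_1\theta\le\gamma^2/2$ and $2\theta L\le\kappa\gamma^2/4$.

*Part 3.* The two orders differ in at most $2Z$ positions. So $\Delta=\max_t\|y_t-\hat y_t\|$ satisfies $\Delta\le\alpha wL\Delta+4\alpha MZ$, whence $\Delta\le8\alpha MZ$. Lemma 12 gives $\max_t\|d_t\|\le\alpha^2n(2\|\zeta\|+4L\beta)$. Now use $\alpha n\le1$ and the bound on $\mathbb EZ^2$. ∎

The rule makes the batches nearly i.i.d. The next lemma makes them exactly so.

**Lemma 16.** Let a finite group act measurably on a probability space, preserving its law $P$. Let $\omega$ have a law $Q\ll P$ that agrees with $P$ on invariant events. Then there is a random group element $\sigma$ such that $\sigma\omega$ has law $P$ and $\Pr(\sigma\ne\mathrm{id})\le\mathrm{TV}(P,Q)$.

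*Proof.* Let $q=dQ/dP$. The group average of $q$ is $1$ almost everywhere, so

$$\sum_\sigma(q(\sigma\omega)-1)^+=\sum_\sigma(1-q(\sigma\omega))^+.$$

With probability $\min\{1,1/q(\omega)\}$, take $\sigma=\mathrm{id}$. Otherwise draw $\sigma$ with probability proportional to $(1-q(\sigma\omega))^+$. By the displayed identity, $\sigma\omega$ has density $\min\{q,1\}+(1-q)^+=1$. The second case has probability $\int(q-1)^+dP=\mathrm{TV}(P,Q)$. ∎

**Completing the proof.** Let $K=T/w$, and let $\zeta_k$ be the value of $\zeta$ at the start of window $k$. Apply the exchange rule until the first $k$ with $\|\zeta_k\|>n$, and keep the original order from then on. Let $E_k$ be the event that the rule is applied in all windows before window $k$. The event $E_{k+1}$ is determined at the start of window $k$.

Put $a_k=(\mathbb E\|\zeta_k\|^2\mathbf 1_{E_k})^{1/2}$. Elastic consistency gives $\mathbb E\beta^2\le B^2$ in each window. By Lemma 15(2) and Minkowski's inequality,

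$$a_{k+1}\le(1-\kappa\gamma^2/4)\,a_k+\sqrt C+4LB.\tag{7}$$

Since $a_0=0$, every $a_k$ is at most the fixed point $a^*$ of this recursion, and $a^*=O(1+B)$. Put $\delta=a^*\sqrt T/w$. We may assume that $\delta\le1$, since otherwise the theorem holds with the original order and $E=\emptyset$. Markov's inequality gives

$$\Pr(E_K^c)\le K(a^*)^2/n^2\le2\delta^2.$$

Let $Q$ be the law of the reordered sequence and $P$ the i.i.d. law. The chain rule, convexity of relative entropy and Lemma 15(1) give

$$\mathrm{KL}(Q\,\|\,P)\le\sum_{k<K}a_k^2/n\le2\delta^2.$$

By Pinsker's inequality, $\mathrm{TV}(P,Q)\le\delta$.

The laws $P$ and $Q$ agree on events that are invariant under permutations within windows. Lemma 16 therefore modifies our reordering, with probability at most $\delta$, into an honest one. Let $E$ be the event that $E_K$ holds and no modification is made. Then $\Pr(E^c)\le3\delta$.

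The first error bound follows from $a_k\le a^*$. The second follows by summing Lemma 15(3) over the $K$ windows. ∎

### A.6 Proof of Theorem 8

All iterates and views stay in $[-3,3]$, so a cutoff of the loss outside this interval changes nothing. Put $q=1-\alpha$, $K=T/w$ and $\tilde s_t=s_{\pi(t)}$. Then

$$x_{t+1}-y_{t+1}=q(x_t-y_t)+\alpha^2B+\alpha(s_t-\tilde s_t).$$

Solving this recursion gives

$$\frac1K\sum_{k=1}^K(x_{kw}-y_{kw})=\alpha^2B\sum_{t<T}\lambda_t+\alpha\sum_{t<T}\lambda_t(s_t-\tilde s_t).\tag{8}$$

Here, for $t$ in window $j$,

$$\lambda_t=q^{(j+1)w-1-t}\Lambda_j,\qquad\Lambda_j=\frac1K\sum_{i=0}^{K-1-j}q^{iw}.$$

We have $(1-\alpha w)\Lambda_j\le\lambda_t\le\Lambda_j$ and $\frac{K-j}K\Lambda_0\le\Lambda_j\le\Lambda_0$. So the first term on the right of (8) is at least $\mu:=\alpha^2BT\Lambda_0/4$.

The differences $s_t-\tilde s_t$ sum to zero in every window. In the second term we may therefore replace $\lambda_t$ by $\lambda_t-\Lambda_j$, which has absolute value at most $\alpha w\Lambda_0$. Each of $(s_t)$ and $(\tilde s_t)$ is a sequence of independent uniform signs. Whatever their joint law, the second term thus has $L^2$ norm at most $2\alpha^2w\Lambda_0\sqrt T$.

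By Chebyshev's inequality, (8) is at least $\mu/2$ except with probability $256w^2/(B^2T)$. Finally,

$$T\Lambda_0\ge\sum_{t<T}q^t\ge\tfrac12\min\{T,1/\alpha\}.\qquad∎$$

### A.7 Proof of Corollary 9

Decrease $\theta$ to a power of two, and use windows of length $w_j=\theta2^j$ in stage $j$. Start a sequential run from $y_{t_0}=x_{t_0}$, where $t_0$ is the beginning of a late stage $j_0$. Apply the exchange rule until the first window that starts with $x\notin\mathcal X$ or $\|\zeta\|>n$. Keep the original order afterwards.

Recursion (7) holds within each stage. Between stages the normalization $\alpha^2n$ halves, so $a_k$ doubles. Stage $j$ contains $\alpha_jT_j/\theta$ windows, and this number tends to infinity. For large $j_0$, a stage that starts with $a_k\le4a^*$ therefore ends with $a_k\le2a^*$. Hence $a_k\le4a^*$ throughout. This has three consequences.

- Compare the joint law of $x_{t_0}$ and the reordered infinite sequence with the law under which that sequence is i.i.d. and independent of $x_{t_0}$. The relative entropy is $O(\sum_{j\ge j_0}T_j/w_j^2)$, which is finite. The first law is thus absolutely continuous with respect to the second, and $(y_t)\in\mathcal P$ almost surely.
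- The rule stops because of $\|\zeta\|>n$ with probability $O(\sum_{j\ge j_0}T_j/w_j^3)$, which tends to zero as $j_0\to\infty$.
- On the event that the rule never stops, Lemma 15(3) bounds the expectation of $\sum_{t\ge t_0}\|x_t-y_t\|^2$ by $O(\sum_j\alpha_j^2T_j)$, which is finite.

So the event that $(x_t)\notin\mathcal P$ while $x_t\in\mathcal X$ for all $t\ge t_0$ has probability tending to zero as $j_0\to\infty$. These events increase with $j_0$, so their union has probability zero. ∎

## B Bounds for Distributed Systems

Write $\tilde g_r^j=\nabla\ell(s_r^j,v_r^j)$. The scheduler is oblivious, so we may fix its decisions in advance.

**Delays and Missing Messages.** In shared memory, $e_t=\alpha\sum_{r=t-\tau}^{t-1}P_{t,r}\tilde g_r$, where $P_{t,r}$ projects onto the coordinates of update $r$ that were not read. In message passing, $e_t^i=\frac\alpha p\sum\tilde g_r^j$, with the sum taken over the messages $(r,j)$ that processor $i$ is missing. The triangle inequality gives $B=\tau M$ for delays at most $\tau$, and $B=kM/p$ for at most $k$ missing messages.

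Moreover, $\mathbb E[\tilde g_r^j\mid\mathcal F_r]=\nabla f(v_r^j)$ has norm at most $G+\alpha LB$. For bounded delays, the bias at lag $\tau$ is therefore at most $\tau(G+\alpha LB)$.

**Error Feedback.** Let the compressor $\mathcal C$ satisfy $\|\mathcal C(z)-z\|\le\omega\|z\|$. Each error buffer starts at zero and obeys $\|\epsilon_{t+1}^j\|\le\omega(\|\epsilon_t^j\|+\alpha M)$. Its norm is thus at most $\alpha\omega M/(1-\omega)$. The offset $e_t^i$ is the average of these buffers.

**Elastic Scheduler.** Here

$$e_t^i=\frac\alpha p\sum_{(r,j)\text{ missing}}(\tilde g_r^j-\tilde g_r^i).$$

The sum has at most $p\tau$ terms, all with $r\ge t-\tau$, so $B=2\tau M$. Given $\mathcal F_r$, a term has mean $\nabla f(v_r^j)-\nabla f(v_r^i)$, whose norm is at most $2\alpha LB$. The bias at lag $\tau$ is therefore at most $4\alpha\tau^2LM$.

**Proof of Corollary 10.** By Lemma 6, $\varphi_2\ge\gamma^2/(64LM)$ and $B_2^*\ge\gamma^2/(64L^2M)$. For small $\alpha$, the bias of the elastic scheduler is at most $\gamma^2/(128L^2M)$. Theorem 4 then gives part 1.

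For part 2, we have $e_t^i=\alpha\sum_{r=t-\tau}^{t-1}g_{s_r}(v_r)$ for $t\ge\tau$, where $v_r$ is the common view. Also $\|v_r-x_0\|\le\alpha Mt$. The condition on the views in Lemma 14 thus holds with $B=\tau M$, $h=\tau$, $\xi=\tau\nabla f(x_0)$ and $C_1=\tau LM$.

Let $u$ be the unit vector along $\nabla^2f(x_0)\nabla f(x_0)$. Lemma 6 gives $\Phi_w(x_0,u)\le(w-1)LM/2$. The assumption on $w$ then gives $\eta>0$, and Lemma 14 applies. ∎
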